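# Equivariant Learned Optimizers Need Nearly Linear Size to Orthogonalize or to Beat Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned optimizer is a small network that turns the gradients of a large network into weight updates. Permutation-equivariant architectures are natural candidates, and universality theorems suggest that they could learn matrix preconditioners such as Muon and Shampoo. We show that this requires size nearly linear in the width $n$ of the layer being trained. First, on randomly rotated gradients, an equivariant ReLU network with $k$ channels, $D$ layers and arbitrary real parameters approximates a spectral update asymptotically no better than a multiple of the gradient does, unless $kD^2\log n=\Omega(n)$. Second, no other strategy replaces the missing preconditioner. On layerwise regression with a random eigenbasis and a fixed horizon, tuned momentum is asymptotically optimal among all optimizers whose neurons exchange $o(n^2)$ bits. This holds even on tasks that Muon solves in one step. With $O(n)$ channels, orthogonalization becomes expressible.

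## 1 Introduction

Two kinds of optimizers go beyond coordinatewise updates. Matrix methods such as Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024) act on the singular values of a layer's gradient. Other methods combine per-weight states with a few statistics per row and column. These include Adafactor (Shazeer & Stern, 2018), and learned optimizers in which the statistics and their use are meta-trained (Metz et al., 2022; Zhou et al., 2024; Kofinas et al., 2024).

One hopes that an expressive enough optimizer of the second kind would discover the first, or something as good. This leads to our question: *can an equivariant learned optimizer that is much narrower than the network it trains learn to precondition?*

Existing theory does not decide this. Universality theorems fix the trained network and let the optimizer grow. Oracle lower bounds fail because two matrix gradients can contain all the information needed to solve a layerwise problem. We know of no earlier lower bound for the question.

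**Our approach.** Navon et al. (2023) characterized all equivariant affine maps on the weight space of an MLP, by splitting that space into one representation per weight matrix and bias vector. Every block of such a map is built from pooling, broadcasting and dense maps on unpermuted indices.

We read this characterization as a bound on communication. Whatever a hidden weight learns about the rest of the network arrives through one short vector for its row and one for its column. Since the characterization is complete, no choice of equivariant linear layers avoids this. Once the broadcast values are fixed, the rows work in isolation, and a small fraction of them cannot locate a random eigenbasis. Their chance of succeeding anyway is small enough to allow a union bound over all broadcasts.

**Contributions.** (1) We determine the best approximation of any bounded spectral update by small equivariant ReLU networks, with no restriction on their parameters. (2) We determine, up to a factor $1+o(1)$, the best loss that optimizers with limited communication can reach on layerwise regression. (3) We extend this lower bound to nonlinear neurons and mini-batches. (4) We show that the size threshold is linear in $n$ up to logarithmic factors.

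## 2 Previous Work

Andrychowicz et al. (2016) meta-trained coordinatewise optimizers. Zhou et al. (2024) and Kofinas et al. (2024) built them from equivariant weight-space networks. Maheswaranathan et al. (2021) found momentum and learning-rate schedules inside trained optimizers.

Dayan et al. (2026) proved universality of weight-space networks under mild assumptions on the input weights. Gelberg et al. (2025) showed that networks given only an averaged gradient cannot express certain curvature-based updates. In that case the necessary information is absent. In ours it is present but cannot be moved. Artemev et al. (2026) and Lau & Su (2026) derive spectral updates from other choices of symmetry group.

The $\sqrt\kappa$ barrier for quadratics of condition number $\kappa$ is classical when each query returns one matrix-vector product (Nemirovsky, 1992; see Braverman et al., 2020, for randomized algorithms). A layer's gradient returns $n$ products at once, so these bounds do not apply. Pedregosa & Scieur (2020) identified the average-case optimal method among those that combine gradients linearly. We prove its optimality in a much larger class. The memory lower bounds of Marsden et al. (2022) concern a different resource, since our optimizers have unlimited memory.

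Several of our tools are borrowed. Loukas (2020) bounded the width of graph networks through communication. The reduction from adaptive queries to Krylov subspaces follows Chewi et al. (2023). Removing side information by solving many instances at once comes from time-space tradeoffs (e.g., Chung et al., 2020). Layerwise counting of activation patterns is standard in VC theory (Bartlett et al., 2019).

## 3 Preliminaries

**Notation.** Rows of matrices are treated as column vectors. $\Pi_K$ is the orthogonal projection onto $K$. A Haar matrix is a uniformly random orthogonal matrix. Throughout, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ is fixed and positive definite. All maps are measurable.

**Weight spaces and equivariant networks.** An MLP with widths $d_0,\dots,d_M$ has weight space $\mathcal V=\bigoplus_m(\mathcal W_m\oplus\mathcal B_m)$, where $\mathcal W_m=\mathbb R^{d_m\times d_{m-1}}$ and $\mathcal B_m=\mathbb R^{d_m}$. The group $S_{d_1}\times\dots\times S_{d_{M-1}}$ acts by relabeling hidden neurons. A *DWSNet* with $k$ channels and $D$ layers alternates $D$ equivariant affine maps $\mathcal V^k\to\mathcal V^k$ with a pointwise nonlinearity (Navon et al., 2023). We study one hidden summand $\mathcal W=\mathcal W_m$, with $1<m<M$ and $d_m=d_{m-1}=n$.

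**Spectral updates.** For a singular value decomposition $G=U\Lambda V^\top$ and a scalar function $f$, put $f[G]=Uf(\Lambda)V^\top$. The case $f=1$ is the polar factor. It is the update of Muon without momentum and of Shampoo without accumulation.

**The training task.** The layer receives features with second moment $H=O^\top\Lambda O$, where $O$ is Haar. It must match a teacher $W^*$ that is independent of $O$. The teacher is either *Gaussian*, with i.i.d. $N(0,1)$ entries, or *orthogonal*, equal to $\sqrt n$ times a Haar matrix. The loss and its gradient are
$$\mathcal L(W)=\tfrac12\sum_{i=1}^n e_i(W),\qquad e_i(W)=(w_i-w_i^*)^\top H(w_i-w_i^*),\qquad G=(W-W^*)H.$$
For example, this is the loss of the middle layer of a linear MLP with white inputs and frozen outer layers $H^{1/2}$ and $I$.

**Momentum.** Fix a horizon $T\ge1$, and assume $\Lambda$ has more than $T$ distinct eigenvalues. For a polynomial $q$ of degree at most $T$, let $v_q=(\sqrt{\lambda_l}\,q(\lambda_l))_{l\le n}$. Define
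$$R_T=\min_{q(0)=1}\|v_q\|_2^2,\qquad \nu=\min_{q\neq0}\frac{\|v_q\|_2^2}{\|v_q\|_\infty^2}\le n .$$
The number $\nu$ is an effective dimension. It is large when no polynomial of degree $T$ isolates a few eigenvectors.

The minimizers $q_t$ defining $R_t$ are orthogonal polynomials for the weights $\lambda_l^2$. Their three-term recurrence gives a momentum method
$$W^{(t+1)}=W^{(t)}-\eta_tG^{(t)}+\beta_t(W^{(t)}-W^{(t-1)}),\qquad W^{(0)}=W^{(-1)}=0,$$
with $W^*-W^{(t)}=W^*q_t(H)$. It therefore achieves $\mathbb E\,e_i(W^{(T)})=R_T$ (Pedregosa & Scieur, 2020). We call it *tuned momentum*.

## 4 The Bottleneck of Equivariant Layers

We need the following consequence of Theorem 5.1 of Navon et al. (2023). It also has a short direct proof.

**Lemma 4.1.** *For every equivariant affine map $\mathcal V^k\to\mathcal V^k$ there is a matrix $A\in\mathbb R^{k\times k}$ such that the input $X$ and output $Y$ on $\mathcal W$ satisfy*
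$$Y_{ij}=AX_{ij}+r_i+c_j,$$
*where $r_i,c_j\in\mathbb R^k$ depend on the whole input.*

*Proof.* Split the map into blocks between summands. On any summand other than $\mathcal W$, at least one of $S_{d_m}$ and $S_{d_{m-1}}$ acts trivially. Its image in $\mathcal W$ is fixed by that group, so it depends only on $j$ or only on $i$. The affine offset is fixed by both groups.

In the block from $\mathcal W$ to itself, the coefficient linking $(i',j')$ to $(i,j)$ depends only on whether $i=i'$ and whether $j=j'$. That block therefore combines the entry, its row sum, its column sum and the total sum (Hartford et al., 2018). ∎

**Pooling optimizers.** A *pooling optimizer* gives each weight a state $X_{ij}$ of unlimited size, which includes $W_{ij}$. Initial states are independent of the task. Each step writes $G_{ij}$ into the state and then performs $D$ rounds
$$X_{ij}\leftarrow\varphi(X_{ij},r_i,c_j).$$
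The map $\varphi$ is arbitrary and may change between rounds. The *broadcasts* $r_i,c_j\in\mathbb R^k$ may be computed in any way.

By Lemma 4.1, this includes every recurrent DWSNet optimizer. It also includes Adam, Adafactor, alternating row and column normalization (Scetbon et al., 2025), rank-$k$ projection methods (Zhao et al., 2024), and graph metanetworks with $k$-dimensional neuron states.

**Definition 4.2.** A *$B$-bit optimizer* selects one of at most $2^B$ messages as an arbitrary function of $(H,W^*)$. For $0\le t\le T$, row $i$ of $W^{(t)}$ is then an arbitrary function of $i$, $t$, the message and the gradient rows $G_i^{(0)},\dots,G_i^{(t-1)}$. Randomness independent of the task is allowed.

**Proposition 4.3.**

*(a) A pooling optimizer that broadcasts $b$-bit numbers is a $B$-bit optimizer with $B=2nkDTb$.*

*(b) Consider a ReLU DWSNet optimizer in exact arithmetic. Suppose $\Gamma\ge2$ bounds the $\ell_\infty$ operator norms of $H$, of its linear layers and of their matrices $A$. Suppose $\Gamma$ also bounds the entries of $W^*$, the layer offsets, the initial state and all inputs on other summands. For $0<\tau<1$, a $B$-bit optimizer with*
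$$B=O\big(nkDT\,(DT\log\Gamma+\log(1/\tau))\big)$$
*reproduces $W^{(T)}$ to entrywise accuracy $\tau$ on every task satisfying these bounds.*

The proof is in Appendix A.

## 5 Lower Bounds for Equivariant Optimizers

### 5.1 Overview and Main Results

The first theorem concerns imitation of a single update.

**Theorem 5.1 (Spectral updates).** *Fix $C\ge1$. Suppose $\lambda_l\le C$, $\sum_l\lambda_l^2\ge n/C$ and $|f|\le1$. Let $G=U\Lambda V^\top$ with $U,V$ independent and Haar.*

*Let $\mathcal N$ be a ReLU DWSNet with $k$ channels, $D$ layers and arbitrary real parameters. Its input on $\mathcal W$ consists of $G$ and any fixed features. Its input on the other summands is any function of $G$. Write $\mathcal N(G)$ for one output channel on $\mathcal W$. If $kD^2\log n=o(n)$, then*
$$\mathbb E\,\|\mathcal N(G)-f[G]\|_F^2\ \ge\ \min_{\eta\in\mathbb R}\sum_l\big(f(\lambda_l)-\eta\lambda_l\big)^2-o(n),$$
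*uniformly in $\Lambda$, $f$ and the parameters.*

The minimum is exactly the error of the best plain gradient step $\eta G$. For the polar factor, its value divided by $\|f[G]\|_F^2=n$ is $1-(\sum\lambda_l)^2/(n\sum\lambda_l^2)$. Two cases show the size of the gap.

- If $G$ has i.i.d. $N(0,1/n)$ entries, condition on its singular values and apply the quarter-circle law. The relative squared error is at least $1-64/(9\pi^2)-o(1)\approx0.28$.
- If $n/\kappa$ singular values equal $1$ and the rest equal $1/\kappa$, it is at least $1-4/\kappa-o(1)$. For large $\kappa$, the network is barely better than outputting zero.

An optimizer need not imitate Muon, however. It could remember its history or spend steps probing the curvature. The second theorem covers all such strategies.

**Theorem 5.2 (Optimality of momentum).** *Let $0<\varepsilon<1$, $u=\varepsilon^2\nu/200$ and $p=\lceil B/u\rceil+1$. Suppose*
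$$u\ge\log(3n\cdot9^{T+1}),\qquad 8p(T+1)^2\le\varepsilon\nu. \tag{1}$$
*For either teacher and every $B$-bit optimizer, with probability at least $1-e^{-u}$, fewer than $p$ rows satisfy*
$$e_i(W^{(T)})<(1-\varepsilon)R_T .$$
*On this event, $\mathcal L(W^{(T)})\ge(1-2\varepsilon)\,nR_T/2$.*

The optimizer may know $\Lambda$ and $T$, so the bound survives any amount of meta-training on the task distribution. For fixed $k,D,T,b,\varepsilon$ and $\nu=\Theta(n)$, the number of neurons that beat momentum stays bounded as the width grows.

Appendices B and C prove the two theorems.

### 5.2 Consequences for Convergence Rates

**Corollary 5.3 (Fixed horizon).** *Fix $T$. Suppose the spectra are uniformly bounded, and their empirical distributions converge to a law with more than $T$ support points in $(0,\infty)$. Then, with probability tending to one,*
$$\mathcal L(W^{(T)})\ge(1-o(1))\,nR_T/2$$
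*for every $B$-bit optimizer with $B=o(n^2)$. The same holds in the setting of Proposition 4.3(b) if $\Gamma=n^{O(1)}$ and $kD^2\log n=o(n)$. Tuned momentum has expected loss exactly $nR_T/2$.*

The horizon may also grow polynomially with the width.

**Corollary 5.4 (Growing horizon).** *There is an absolute $c>0$ with the following property. Let $\kappa\ge4$, let the eigenvalues be the $n$ Chebyshev nodes of $[1,\kappa]$, and let the teacher be orthogonal. If $T\le cn^{1/3}$ and $B\le cn^2/T^4$, then with probability at least $1-\exp(-n^{2/3})$,*
$$\frac{\mathcal L(W^{(T)})}{\mathcal L(0)}\ \ge\ \frac{e^{-9T/\sqrt\kappa}}{4\kappa^{3/2}} .$$

In particular, to reach relative loss $\alpha\le\kappa^{-5}$, a pooling optimizer with $b$-bit broadcasts needs
$$\Omega\Big(\min\big\{\sqrt\kappa\log(1/\alpha),\ (n/(kDb))^{1/5}\big\}\Big)$$
steps. Both corollaries are proved in Appendix D.

### 5.3 Extension to Nonlinear Neurons and Mini-Batches

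Suppose each neuron has its own loss term, with any activation and any differentiable loss. Its mini-batch gradient has the form
$$G_i=\frac1N\sum_{s=1}^N\psi(w_i^\top h_s,\ w_i^{*\top}h_s)\,h_s \tag{2}$$
for a scalar function $\psi$.

**Proposition 5.5.** *Let $h_1,\dots,h_N\sim N(0,H)$ be drawn afresh at each step and shared by all rows. For every $\psi$ and $N$, Theorem 5.2 holds with the gradients (2), even if the message depends on the samples. It also holds when (2) is replaced by its expectation, if that exists.*

Here $e_i$ and $\mathcal L$ still measure the squared error of the pre-activations. The proof is in Appendix E.

## 6 Expressive Power at Linear Size

The tasks above are easy once the bottleneck is removed.

**Proposition 6.1.**

*(a) For an orthogonal teacher and any $H\succ0$, one polar step from $W=0$ with step size $\sqrt n$ reaches $W^*$.*

*(b) For any invertible teacher, an equivariant rule recovers $W^*$ from two gradients.*

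*(c) Fix $\kappa$ and $\tau>0$. Given one-hot column tags as fixed features, a ReLU DWSNet with $k=O(n)$ and $D=O(\log n)$ computes the polar factor to Frobenius error $\tau\sqrt n$ on all matrices with singular values in $[1/\kappa,1]$.*

*Proof.* (a) The matrix $-G=W^*H$ has polar factor $W^*/\sqrt n$.

(b) Take $W^{(0)}=0$ and $W^{(1)}=-G^{(0)}$. Then $H=(W^{(1)})^{-1}(G^{(1)}-G^{(0)})$ and $W^*=-G^{(0)}H^{-1}$.

(c) Let $a_j\in\mathbb R^n$ be the tag of column $j$. Pool $r_i=\sum_jX_{ij}a_j$, and then pool $c_j=\sum_iX_{ij}r_i$. This gives $r_i^\top c_j=(XX^\top X)_{ij}$. So a Newton–Schulz iteration $X\leftarrow(3X-XX^\top X)/2$ takes two poolings and $O(n)$ products per entry.

The iteration drives all singular values in $[1/\kappa,1]$ uniformly to $1$. Hence a number of iterations depending only on $\kappa$ and $\tau$ suffices. All factors are bounded, and errors in the products are amplified by at most $n^{O(1)}$. A ReLU network of constant width and depth $O(\log n)$ multiplies bounded numbers to any fixed inverse-polynomial accuracy (Yarotsky, 2017). ∎

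Both lower bounds permit such tags. The size $kD$ needed to orthogonalize is therefore $n$ up to logarithmic factors. By (a), the same is true of beating momentum on orthogonal teachers at a fixed horizon and condition number.

## 7 Conclusion and Future Work

The characterization that makes weight-space networks cheap also limits what they can learn as optimizers. When curvature has a random eigenbasis, small equivariant networks can neither imitate a spectral update nor improve on momentum. To obtain this kind of preconditioning at a size independent of the width, an architecture needs an operation such as a matrix product.

**Limitations.** Theorem 5.2 treats one trained layer whose loss separates over neurons. It does not exclude gains from curvature that is aligned with the coordinates or concentrated in a few directions. Unlike Theorem 5.1, it needs finite precision or a bound on the parameters. Its constants are large, and we do not claim that the powers of $T$ are optimal.

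**Future work.** Natural next cases are curvature that couples both rows and columns, joint training of several layers, and architectures with attention between entire rows.

## References

- Andrychowicz, M., et al. Learning to learn by gradient descent by gradient descent. NeurIPS, 2016.
- Artemev, A., et al. Exploiting weight-space symmetries for approximating curvature. arXiv:2606.00442, 2026.
- Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. COLT, 2020.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. FOCS, 2023.
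- Chung, K.-M., Guo, S., Liu, Q., and Qian, L. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- Dayan, A., Eitan, Y., and Maron, H. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- Gelberg, Y., et al. GradMetaNet: An equivariant architecture for learning on gradients. NeurIPS, 2025.
- Gupta, V., Koren, T., and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- Hartford, J., Graham, D., Leyton-Brown, K., and Ravanbakhsh, S. Deep models of interactions across sets. ICML, 2018.
- Jordan, K., et al. Muon: An optimizer for hidden layers in neural networks. Online note, 2024.
- Kofinas, M., et al. Graph neural networks for learning equivariant representations of neural networks. ICLR, 2024.
- Lau, T. T.-K. and Su, W. Symmetry-compatible principle for optimizer design. arXiv:2605.18106, 2026.
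- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- Loukas, A. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- Maheswaranathan, N., et al. Reverse engineering learned optimizers reveals known and novel mechanisms. NeurIPS, 2021.
- Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. COLT, 2022.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
- Metz, L., et al. VeLO: Training versatile learned optimizers by scaling up. arXiv:2211.09760, 2022.
- Navon, A., Shamsian, A., Achituve, I., Fetaya, E., Chechik, G., and Maron, H. Equivariant architectures for learning in deep weight spaces. ICML, 2023.
- Nemirovsky, A. Information-based complexity of linear operator equations. J. Complexity, 1992.
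- Pedregosa, F. and Scieur, D. Acceleration through spectral density estimation. ICML, 2020.
- Scetbon, M., Ma, C., Gong, W., and Meeds, E. Gradient multi-normalization for stateless and scalable LLM training. Preprint, 2025.
- Shazeer, N. and Stern, M. Adafactor: Adaptive learning rates with sublinear memory cost. ICML, 2018.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.
- Zhao, J., et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
- Zhou, A., Finn, C., and Harrison, J. Universal neural functionals. NeurIPS, 2024.

## A Proof of Proposition 4.3

(a) Take the list of all $2nkDT$ broadcast numbers as the message. Given this list, the states in row $i$ are determined by that row's gradients.

(b) The run consists of $S=(D+1)T$ operations, each a layer or a gradient evaluation. If all features are bounded by $F\ge\Gamma$, they are bounded by $2\Gamma F$ after one more operation. So they never exceed $(2\Gamma)^{S+1}$. In Lemma 4.1 we may normalize $c_1=0$. The identity $r_i+c_j=Y_{ij}-AX_{ij}$ then bounds all broadcasts by $(2\Gamma)^{S+3}$.

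Round the broadcasts of the true run to multiples of $\eta=\tau(2\Gamma)^{-S}$, and use them as the message. Each takes $O(S\log\Gamma+\log(1/\tau))$ bits. Let each row replay the run with these values, querying gradients at its own iterates.

If the replayed and true states differ by at most $\delta$ entrywise, they differ by at most $\Gamma\delta+\eta$ after the next operation. The final difference is at most $S\Gamma^S\eta\le\tau$. ∎

## B Proof of Theorem 5.1

We use two standard facts.

- **Nets.** The unit sphere of $\mathbb R^d$ has a $\frac12$-net of size at most $5^d$ and a $\frac14$-net of size at most $9^d$. These control the norm of a linear form and of a quadratic form, respectively, up to a factor $2$.
- **Concentration.** Consider the uniform measure on either component of $O(d)$. A function that is $1$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/24}$ (Meckes, 2019, Theorem 5.17).

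Choose $p$ with $kD^2\log n=o(p)$ and $p=o(n)$. Fix a set $I$ of $p$ rows, and denote restriction to it by a subscript. Let $L$ be the row space of $U_I\Lambda$, so that $K=VL$ is the row space of $G_I$. Put
$$Y=f[G]_I\,\Pi_{K^\perp}=Y_0V^\top,\qquad Y_0=U_If(\Lambda)\Pi_{L^\perp}.$$

**Step 1: the size of $Y$.** Let $\eta$ attain the minimum in the theorem, and call that minimum $\Delta$. Put $E=f(\Lambda)-\eta\Lambda$. Then $\mathrm{tr}(E\Lambda)=0$ and $\mathrm{tr}(E^2)=\Delta$. Also $\|E\|=O(1)$, because $|\eta|\le\sqrt C$.

For a symmetric $Q$ of bounded norm, concentration and a net of size $9^p$ give
$$\big\|U_IQU_I^\top-\tfrac{\mathrm{tr}\,Q}{n}\mathrm{Id}\big\|\to0\quad\text{in probability}.$$
Since $U_I\Lambda\Pi_{L^\perp}=0$,
$$Y_0Y_0^\top=U_IE^2U_I^\top-(U_IE\Lambda U_I^\top)(U_I\Lambda^2U_I^\top)^{-1}(U_I\Lambda EU_I^\top).$$
Apply the limit with $Q=E^2$, $E\Lambda$ and $\Lambda^2$, and use $\mathrm{tr}\,\Lambda^2\ge n/C$. We get $\|Y\|_F^2=p(\Delta/n+o(1))$ with probability $1-o(1)$.

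**Step 2: the possible outputs.** Fix $G_I$, and treat the $P=2nkD$ broadcast numbers as a free vector $\mu\in\mathbb R^P$. By Lemma 4.1, the output on $I$ is a function of $G_I$ and $\mu$.

Once the activation pattern of the earlier layers is fixed, the at most $n^2k$ pre-activations of the next layer are affine in $\mu$. They realize at most $(n^2k+1)^P$ patterns. There are thus at most $J=(n^2k+1)^{PD}$ patterns overall, and the output is affine in $\mu$ on each.

Hence $\mathcal N(G)_I\Pi_{K^\perp}$ lies in one of $J$ linear subspaces of dimension at most $P+1$. These subspaces depend only on $G_I$.

**Step 3: $Y$ is far from all of them.** Condition on $U$ and $G_I$. This fixes $Y_0$, the subspaces and $V|_L$. The restriction of $V$ to $L^\perp$ remains a uniform isometry onto $K^\perp$.

For $\|Z\|_F=1$, the quantity $\langle Z,Y\rangle=\langle Z^\top Y_0,V\rangle$ is linear in this isometry and has mean zero on each component. It is $1$-Lipschitz because $\|Y_0\|\le1$. For large $n$, it therefore exceeds $t$ with probability at most $e^{-nt^2/48}$.

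Take a union bound over $\frac12$-nets of all the subspaces. With probability at least $1-e^{-n}$, the projection of $Y$ onto each subspace has squared norm at most
$$\frac{192}{n}\big(\log J+(P+1)\log5+n\big)=O(kD^2\log n)=o(p).$$
Consequently, with probability $1-o(1)$,
$$\|\mathcal N(G)_I-f[G]_I\|_F^2\ \ge\ \|\mathcal N(G)_I\Pi_{K^\perp}-Y\|_F^2\ \ge\ p(\Delta/n-o(1)).$$
Since $\Delta\le n$, the same bound holds in expectation. Averaging over $I$ finishes the proof. ∎

## C Proof of Theorem 5.2

### C.1 Revealing a Haar Matrix

Say that a $\sigma$-field $\mathcal F$ *exposes $O$ on $K$* if the subspace $K$ and the restriction $O|_K$ are $\mathcal F$-measurable and, given $\mathcal F$, the restriction $O|_{K^\perp}$ is a uniform isometry onto $(OK)^\perp$. Adding independent randomness to $\mathcal F$ preserves this property.

**Lemma C.1.** *Suppose $\mathcal F$ exposes $O$ on $K\ne\mathbb R^n$. Let $L=OK$, and let $v$ be $\mathcal F$-measurable.*

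*(a) Adding $Ov$ to $\mathcal F$ exposes $O$ on $K+\mathbb Rv$. Adding $O^\top v$ exposes it on $K+\mathbb RO^\top v$.*

*(b) On an enlarged probability space there is $\xi\sim N(0,\mathrm{Id})$, independent of $\mathcal F$, with $Ov\in L+\mathbb R\xi$. Adding $\xi$ exposes $O$ on $O^\top(L+\mathbb R\xi)$.*

*Proof.* A uniform isometry sends a fixed unit vector to a uniform unit vector. Given that image, it is uniform between the two orthogonal complements. The same is true of its inverse. This gives (a).

For (b), choose an $\mathcal F$-measurable unit vector $z\perp K$ with $v\in K+\mathbb Rz$. Draw an independent standard Gaussian $\zeta$, and set
$$\xi=\Pi_L\zeta+\|\Pi_{L^\perp}\zeta\|\,Oz.$$
Given $\mathcal F$, the vector $Oz$ is uniform on the unit sphere of $L^\perp$, so $\xi$ is standard Gaussian. Revealing $\xi$ amounts to revealing $Oz$ together with randomness that is conditionally independent of $O$. ∎

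### C.2 A Small Fixed Subspace Does Not Help

**Lemma C.2.** *Let $\gamma\sim N(0,\mathrm{Id})$, and let $\mathcal R$ be a fixed subspace of dimension at most $\varepsilon\nu/4$. Put $\delta=3\cdot9^{T+1}e^{-2u}$. With probability at least $1-\delta$, we have $\|\gamma\|^2\le(1+\varepsilon/4)n$ and*
$$\|\Lambda^{1/2}(q(\Lambda)\gamma-y)\|^2\ge(1-3\varepsilon/4)\|v_q\|^2$$
*for all $y\in\mathcal R$ and all $q$ of degree at most $T$.*

*Proof.* Let $\Pi$ project onto $(\Lambda^{1/2}\mathcal R)^\perp$, and put $Q(v)=\|\Pi\,\mathrm{diag}(v)\gamma\|^2$. The left side is at least $Q(v_q)$.

A unit vector $v$ in the $(T+1)$-dimensional space $\{v_q\}$ has $\|v\|_\infty^2\le1/\nu$. Hence
$$\mathbb E\,Q(v)=1-\sum_lv_l^2(\mathrm{Id}-\Pi)_{ll}\ \ge\ 1-\varepsilon/4.$$
Write $Q(v)=\gamma^\top A\gamma$ with $A=\mathrm{diag}(v)\Pi\,\mathrm{diag}(v)\succeq0$. Then $\|A\|\le1/\nu$ and $\|A\|_F^2\le\|A\|\,\mathrm{tr}A\le1/\nu$.

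Laurent & Massart (2000, Lemma 1) give
$$\Pr\big(|\gamma^\top A\gamma-\mathrm{tr}A|>2\|A\|_F\sqrt s+2\|A\|s\big)\le2e^{-s}.$$
For $s=2u=\varepsilon^2\nu/100$, the deviation is below $\varepsilon/4$. Applying this on a $\frac14$-net gives $|Q-\mathbb EQ|\le\varepsilon/2$ on the whole unit sphere. The same inequality with $A=\mathrm{Id}/n$ bounds $\|\gamma\|^2$. The total failure probability is at most $2(9^{T+1}+1)e^{-2u}\le\delta$. ∎

### C.3 Many Rows with a Fixed Message

Condition on the optimizer's own randomness. Fix a message, and run the rows with it whether or not the task would select it. Call row $i$ *fast* if $e_i(W^{(T)})<(1-\varepsilon)R_T$.

**Lemma C.3.** *Any $p$ given rows are all fast with probability at most $\delta^p$.*

*Proof.* Number these rows $1,\dots,p$, and put $x_i=Ow_i^*$. The matrix with rows $x_i$ has the teacher's law and is independent of $O$. Generate it from i.i.d. standard Gaussian vectors $\gamma_1,\dots,\gamma_n$, either directly or by Gram–Schmidt. In both cases,
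$$x_i\in\alpha_i\gamma_i+\mathrm{span}(x_1,\dots,x_{i-1}),\qquad \alpha_i=1\ \text{ or }\ \alpha_i\ge\sqrt n/\|\gamma_i\|. \tag{3}$$

Fix $0\le s<p$. For each $i\le s$, consider the $2T+2$ vectors
$$w_i^*,\quad w_i^{(0)},\dots,w_i^{(T)},\quad G_i^{(0)},\dots,G_i^{(T-1)}.$$
Let $K$ be their joint span. Let $\mathcal G_s$ be generated by them and their images under $O$. Then $\mathcal G_s$ determines which of the first $s$ rows are fast.

Since the message is fixed, $\mathcal G_s\subset\sigma(O,\gamma_1,\dots,\gamma_s)$. So $\mathcal G_s$ is independent of $\gamma:=\gamma_{s+1}$. It suffices to show
$$\Pr(\text{row }s+1\text{ is fast}\mid\mathcal G_s)\le\delta. \tag{4}$$

*The starting state.* The field $\mathcal F_0=\mathcal G_s\vee\sigma(\gamma_1,\dots,\gamma_n)$ exposes $O$ on $K$. To see this, start from the $\gamma_i$ and process the first $s$ rows in order using Lemma C.1(a). For row $i$, reveal $O^\top x_i$. Then alternately reveal $Ow_i^{(t)}$ and $G_i^{(t)}=O^\top\Lambda(Ow_i^{(t)}-x_i)$.

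*The next row.* Drop the index $s+1$, and put $L_0=OK$. Suppose $\mathcal F_t$ determines $w^{(t)}$ and exposes $O$ on $O^\top L_t$. Lemma C.1(b) gives a standard Gaussian $\xi_t$, independent of $\mathcal F_t$, with
$$Ow^{(t)}\in L_t':=L_t+\mathbb R\xi_t.$$
For $t<T$, set
$$L_{t+1}=L_t'+\Lambda L_t'+\mathbb R\Lambda x.$$
Form $\mathcal F_{t+1}$ by revealing $\xi_t$ and then $O^\top$ on $L_{t+1}$. This determines $G^{(t)}=O^\top\Lambda(Ow^{(t)}-x)$, and hence $w^{(t+1)}$.

By induction, all these subspaces lie in $\mathrm{span}(\Lambda x,\dots,\Lambda^Tx)+\mathcal R$, where $\Lambda^T$ denotes the $T$-th power and
$$\mathcal R=\sum_{j=0}^T\Lambda^j\big(L_0+\mathrm{span}(\xi_0,\dots,\xi_T)\big).$$
We have $\dim\mathcal R\le(2s+1)(T+1)^2$, so by (1),
$$\dim\mathcal R+T<2p(T+1)^2\le\varepsilon\nu/4. \tag{5}$$
In particular, every exposed subspace is proper, as Lemma C.1 requires.

*The error.* The $\xi_t$ are jointly independent of $\mathcal F_0$, which contains both $\gamma$ and $\mathcal G_s$. Thus $\gamma$ is independent of $\mathcal G_s\vee\sigma(\xi_0,\dots,\xi_T)$, and this field determines $\mathcal R$.

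Since $x_1,\dots,x_s\in L_0$, equation (3) yields
$$x-Ow^{(T)}=\alpha_{s+1}\big(q(\Lambda)\gamma-y\big)$$
for some $y\in\mathcal R$ and some $q$ of degree at most $T$ with $q(0)=1$. Both may depend on $\gamma$, but Lemma C.2 is uniform over them. With conditional probability at least $1-\delta$,
$$e_{s+1}=\|\Lambda^{1/2}(x-Ow^{(T)})\|^2\ \ge\ \frac{1-3\varepsilon/4}{1+\varepsilon/4}\,R_T\ \ge\ (1-\varepsilon)R_T .$$
This proves (4). The extra revelations serve only to establish (4) and are not part of $\mathcal G_{s+1}$. ∎

### C.4 Removing the Fixed Message

If $p$ rows are fast in the actual run, then some message and some $p$ rows realize the event of Lemma C.3. By (1), $n\delta\le e^{-u}$. The probability is therefore at most
$$2^Bn^p\delta^p\le e^{B-pu}\le e^{-u}.$$
Finally, (1) gives $p\le\varepsilon n/32$. Outside this event,
$$\sum_ie_i\ge(n-p)(1-\varepsilon)R_T\ge(1-2\varepsilon)nR_T.\qquad∎$$

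## D Proofs of the Corollaries

**Corollary 5.3.** On polynomials of degree at most $T$, the quadratic forms $\|v_q\|^2/n$ converge to a positive definite form. The spectra are bounded, so $\nu=\Theta(n)$ and $R_T=\Theta(n)$. If $B=o(n^2)$, then (1) holds for $\varepsilon$ tending to zero slowly enough.

In exact arithmetic, apply Proposition 4.3(b) with $\tau=1/n$. This gives $B=O(nkD^2\log n)=o(n^2)$. The replay changes $\sqrt{\mathcal L}$ by $O(1)$, whereas $\sqrt{nR_T}=\Theta(n)$. ∎

**Corollary 5.4.** Write $\lambda=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\theta$, with nodes $\theta_l=(2l-1)\pi/(2n)$. For polynomials in $\lambda$ of degree below $2n$, the average over the nodes equals the average over $\theta$.

The function $\lambda q(\lambda)^2$ is nonnegative and has at most $4T+3$ nonzero Fourier coefficients. Each is bounded by its mean. Hence $\nu\ge n/(4T+3)\ge n/(7T)$.

Next, expand $q=\sum_{j\le T}a_j\cos j\theta$ in Chebyshev polynomials, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. At $\lambda=0$, the $j$-th polynomial has absolute value at most $\rho^{-j}$. If $q(0)=1$, Cauchy–Schwarz gives
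$$1\le\Big(a_0^2+\tfrac12\sum_{j\ge1}a_j^2\Big)(2T+1)\rho^{-2T}.$$
The first factor equals $\frac1n\sum_lq(\lambda_l)^2$. Since $\lambda_l\ge1$, we get $R_T\ge n\rho^{2T}/(2T+1)$.

Take $\varepsilon=1/4$. Then $u\ge n/(22400T)$ and $8p(T+1)^2=O(cn/T)$. For small $c$, condition (1) holds and $u\ge n^{2/3}$. Since $\mathcal L(0)\le\kappa n^2/2$, Theorem 5.2 gives
$$\frac{\mathcal L(W^{(T)})}{\mathcal L(0)}\ge\frac{\rho^{2T}}{2\kappa(2T+1)}.$$
To conclude, use $\rho\ge e^{-4/\sqrt\kappa}$ and $2T+1\le2\sqrt\kappa\,e^{T/\sqrt\kappa}$. ∎

## E Proof of Proposition 5.5

Only Lemma C.3 uses the form of the gradient.

**Expected gradients.** The part of $h$ uncorrelated with $(w^\top h,w^{*\top}h)$ is centered and independent of that pair. So $OG_i$ is a combination of $\Lambda Ow_i$ and $\Lambda x_i$, with coefficients determined by $Ow_i$ and $x_i$. The proof applies unchanged.

**Mini-batches.** Write the batch at step $t$ as $Z_t\Lambda^{1/2}O$, where the $Z_t\in\mathbb R^{N\times n}$ are standard Gaussian matrices, independent of each other and of the task. Then
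$$OG_i^{(t)}=\Lambda^{1/2}Z_t^\top y_i,\qquad y_i=\tfrac1N\,\psi\big(Z_t\Lambda^{1/2}Ow_i^{(t)},\ Z_t\Lambda^{1/2}x_i\big).$$
To process this gradient, first reveal $Z_t$ on the two displayed vectors, and then reveal $Z_t^\top y_i$. Include these values in $\mathcal G_s$ for $i\le s$. The field $\mathcal G_s$ is still independent of $\gamma_{s+1}$.

At every stage, $Z_t$ is known on a subspace $J_t$ and $Z_t^\top$ is known on a subspace $I_t$. Given everything revealed, the block $\Pi_{I_t^\perp}Z_t\Pi_{J_t^\perp}$ is standard Gaussian between these complements, and $O,Z_0,\dots,Z_{T-1}$ are independent. This is the usual Gaussian conditioning (Bayati & Montanari, 2011). It holds because each revelation applies just one of the matrices to a known vector.

Consider row $s+1$ at step $t$, just after its vector $y$ becomes known. At that point,
$$\Lambda^{1/2}J_t\subset\Lambda L_t'+\mathbb R\Lambda x,\qquad \Lambda^{1/2}Z_t^\top I_t\subset L_0 .$$
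Let $\zeta$ be a fresh standard Gaussian vector. If $y\in I_t$, put $\xi_t'=\zeta$. Otherwise let $z$ be the unit vector along $\Pi_{I_t^\perp}y$, and put
$$\xi_t'=\Pi_{J_t^\perp}Z_t^\top z+\Pi_{J_t}\zeta.$$
In both cases $\xi_t'$ is standard Gaussian and independent of the past. Revealing it determines $Z_t^\top y$, which lies in $J_t+Z_t^\top I_t+\mathbb R\xi_t'$.

It therefore suffices to add $\Lambda^{1/2}\xi_t'$ to $L_{t+1}$ and to the generators of $\mathcal R$. Now
$$\dim\mathcal R\le(T+1)\big(s(2T+2)+2T+1\big),$$
so (5) still holds. The rest of the proof is unchanged. The union bound in Appendix C.4 does not depend on how the message is selected. ∎
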